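\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf An elementary proof of safety and near-optimality\\ for lightweight safe exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murali, Deka, and Baumann state two guarantees for their algorithm \textsc{CoLSafe-MDP}: with high probability it never visits an unsafe state, and after a bounded exploration phase its policy is near-optimal. We give a short analysis that imports no concentration inequality, martingale theorem, or simulation lemma. It proves their confidence bound and safety theorem exactly as stated. The near-optimality theorem is false for the printed pseudo-code, as two examples show. Once the rule for choosing targets and stopping is amended, our argument proves it with the stated exploration time and a slightly smaller loss.
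\end{abstract}

\section{INTRODUCTION}

Consider an inspection robot in an abandoned mine. It learns how firm the ground is only by driving over it, and one wrong move ends the mission. An engineer who approves such a robot on the strength of a theorem has to check that theorem, together with everything it cites. How little is there to check?

We study this question for \textsc{CoLSafe-MDP}, the algorithm of Murali, Deka, and Baumann~\cite{mdb} for constrained Markov decision processes (MDPs). Their analysis has several layers. The confidence bound is imported from a chain of five results~\cite[Lem.~3, Cor.~1, Lem.~4, Cor.~2, Lem.~1]{colsafe}, which uses stopped supermartingales, the supermartingale convergence theorem, and Fatou's lemma. Safety is then obtained by induction over the safe sets. Near-optimality calls on a simulation lemma~\cite[Lem.~5]{strehl} and an optimism lemma~\cite[Lem.~4]{wachi}.

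\subsubsection{Contributions}
We replace these layers by direct arguments, given in full in Section~\ref{sec:proofs}.
\begin{itemize}
\item We bound the probability that any confidence interval ever fails by one finite-horizon computation. Setting the kernel weights to zero after the first failure leaves only the tower property and a Gaussian integral.
\item We prove the safety theorem~\cite[Thm.~1]{mdb} without induction. A state is certified by a lower bound at some other state, and it is irrelevant whether that other state is safe.
\item We prove near-optimality by comparing two paths term by term.
\item We show that both conclusions of~\cite[Thm.~2]{mdb}, termination and near-optimality, can fail for the printed algorithm, so that statement admits no proof verbatim. We prove both for an amended exploration rule, with no further assumption on the environment. We also prove them for every run of the printed algorithm that has the two properties on which the original argument relies.
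\end{itemize}

\subsubsection{Related work}
Certifying safety through confidence bounds and Lipschitz continuity goes back to \textsc{SafeOpt}~\cite{safeopt}. It was carried over to MDPs in~\cite{turchetta,wachi} and to the Nadaraya-Watson estimator in~\cite{colsafe0,colsafe}. The analyses in~\cite{mdb,colsafe} are the closest to ours. We keep their split of the error into bias and noise, and the count of local measurements in~\cite{mdb}.

The tools we use are classical. The Gaussian integral is Robbins' normal mixture~\cite{robbins}, and looking at the first failure is the device used in~\cite{abbasi}. The usual short derivation of such bounds shows that the mixture is a supermartingale and applies Ville's maximal inequality; see~\cite{howard}. Switching off the weights is the idea behind that inequality, and doing so before integrating makes both steps unnecessary. The separation of safety from the choice of samples is emphasized in~\cite{fiedler}. Our path comparison is the standard optimism argument, and our amendment borrows the `known states' of~\cite{kearns,rmax}.

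\section{Problem setting}

We adopt the setting of~\cite{mdb}. The states form a finite subset $\mathcal S$ of a Euclidean space, the action set $\mathcal A$ is finite, and the transition map $f:\mathcal S\times\mathcal A\to\mathcal S$ is known. The reward $m_0=r:\mathcal S\to[0,R_{\max}]$ and the safety function $m_1=g:\mathcal S\to\mathbb R$ are fixed but unknown. A state is safe if $g(s)\ge h$. A policy $\pi$ started at $s$ traces a path $x_0=s,x_1,\dots$ and has value
\[
V^\pi(s)=\sum_{j\ge0}\gamma^j r(x_j),\qquad \gamma\in(0,1).
\]
Let $(\mathcal F_t)$ be the filtration of the agent's history. The state $s_t$ is chosen before it is measured, so it is $\mathcal F_{t-1}$-measurable.

\begin{assumption}\label{a:noise}
At time $t\ge1$ the agent observes $m_i(s_t)+\omega_{i,t}$ for $i=0,1$. The noise $\omega_{i,t}$ is $\mathcal F_t$-measurable and, for a known $\sigma>0$,
\[
\mathbb E\big[e^{\eta\omega_{i,t}}\mid\mathcal F_{t-1}\big]\le e^{\eta^2\sigma^2/2}\quad\text{for all }\eta\in\mathbb R .
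\]
\end{assumption}

\begin{assumption}\label{a:seed}
The initial state $s_0$ lies in a known set $S_0$ on which $g\ge h$.
\end{assumption}

\begin{assumption}\label{a:lip}
Both $r$ and $g$ are $L$-Lipschitz, and $L$ is known.
\end{assumption}

\section{Safe exploration algorithm}

This section recalls the construction of~\cite{mdb} and states our results.

\subsection{Nadaraya-Watson estimator}

A measurement at $s'$ enters the estimate at $s$ with weight $K_\lambda(s,s')=K(\|s-s'\|/\lambda)$, where $\lambda>0$ is the bandwidth.

\begin{assumption}\label{a:kernel}
The kernel $K$ takes values in $[\chi_K,1]$ on $[0,1]$, for some $\chi_K>0$, and vanishes on $(1,\infty)$.
\end{assumption}

Define
\begin{gather*}
\kappa_t(s)=\sum_{\tau=1}^tK_\lambda(s,s_\tau),\qquad
\nu_t(s)=\sum_{\tau=1}^tK_\lambda(s,s_\tau)^2,\\
\hat m_{i,t}(s)=\frac1{\kappa_t(s)}\sum_{\tau=1}^tK_\lambda(s,s_\tau)\big(m_i(s_\tau)+\omega_{i,\tau}\big).
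\end{gather*}

\subsection{Confidence intervals}

Fix $\delta\in(0,1)$ and write $B=2|\mathcal S|/\delta$. The confidence radius of~\cite{mdb} is
\begin{align*}
\beta_t(s)&=L\lambda+\frac{\sigma\,\varepsilon(\nu_t(s))}{\kappa_t(s)},\\
\varepsilon(v)&=\sqrt{2(1+v)\ln\big(B\sqrt{1+v}\big)}.
\end{align*}
If $\kappa_t(s)=0$, we set $\beta_t(s)=\infty$ and $\hat m_{i,t}(s)=0$. Let $\mathcal E$ be the event that
\begin{equation}\label{eq:conf}
|\hat m_{i,t}(s)-m_i(s)|\le\beta_t(s)
\end{equation}
for all $t\ge1$, $s\in\mathcal S$, and $i\in\{0,1\}$. The following is~\cite[Lem.~1]{mdb}, which we prove from scratch.

\begin{lemma}\label{lem:conf}
Under Assumptions~\ref{a:noise}--\ref{a:kernel}, $\mathbb P(\mathcal E)\ge1-\delta$, however the states $s_t$ are chosen.
\end{lemma}

Let $n_t(s)$ count the times $1\le\tau\le t$ with $\|s-s_\tau\|\le\lambda$. If $n_t(s)=n\ge1$, then $\kappa_t(s)\ge\chi_Kn$ and $\nu_t(s)\le n$. Since $\varepsilon$ is increasing,
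\begin{equation}\label{eq:b}
\beta_t(s)\le b(n):=L\lambda+\frac{\sigma\,\varepsilon(n)}{\chi_Kn}.
\end{equation}
The function $b$ decreases to $L\lambda$, because
\[
\frac{\varepsilon(n)^2}{n^2}=\Big(1+\frac1n\Big)\frac{2\ln B+\ln(1+n)}{n}.
\]
Given a tolerance $\bar\beta>L\lambda$, there is therefore a positive integer $N_{\bar\beta}$ such that
\begin{equation}\label{eq:N}
n_t(s)\ge N_{\bar\beta}\quad\Longrightarrow\quad\beta_t(s)\le\bar\beta .
\end{equation}
As in~\cite{mdb}, any such integer may be used, for instance the least $n$ with $b(n)\le\bar\beta$.

\subsection{Pessimistic and optimistic safe sets}

Start with $u_0=\infty$, and with $l_0=h$ on $S_0$ and $l_0=-\infty$ elsewhere. Intersecting the successive confidence intervals for $g$ gives the endpoints
\begin{align*}
l_t&=\max\{l_{t-1},\ \hat m_{1,t}-\beta_t\},\\
u_t&=\min\{u_{t-1},\ \hat m_{1,t}+\beta_t\},
\end{align*}
and the width $w_t=u_t-l_t\le2\beta_t$.

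The pessimistic safe space is initially $S_0$. To update it from its previous value $Y$, one forms
\begin{equation}\label{eq:cert}
S_t^-=\{s\mid\exists s'\in Y:\ l_t(s')-L\|s-s'\|\ge h\}.
\end{equation}
The new space $\mathcal X_t^-$ consists of the states of $S_t^-$ that can be reached from $Y$ in at most one step and from which a path in $S_t^-$, possibly of length zero, leads to $Y$. The optimistic space $\mathcal X_t^+$ obeys the same recursion with $u_t$ in place of $l_t$. The expanders $G_t$ are the states of $\mathcal X_t^-$ that have a successor in $\mathcal X_t^+\setminus\mathcal X_t^-$.

\subsection{The algorithm and an amendment}

Exploration proceeds in rounds. In each round the agent updates the safe spaces, picks a target $\xi\in\mathcal X_t^-$, and takes a shortest path to it inside $\mathcal X_t^-$, measuring along the way and at $\xi$. Like~\cite{mdb}, we presuppose that the paths the algorithm calls for exist. We write $D$ for the largest shortest-path distance within the spaces $\mathcal X_t^-$, so that a round takes at most $D$ transitions. Targets and stopping are governed by one of two rules.

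\smallskip
\emph{Printed rule}~\cite[Alg.~1]{mdb}. The target maximizes $w_t$ over $G_t$, or over $\mathcal X_t^-$ if $G_t$ is empty. Exploration stops after a round that leaves $w_t\le2\bar\beta$ throughout $\mathcal X_t^-$.

\smallskip
\emph{Amended rule.} After updating the safe spaces, let
\[
P_t=\{s\in\mathcal X_t^-\mid n_t(s)<N_{\bar\beta}\}.
\]
Exploration stops if $P_t$ is empty. Otherwise the target maximizes $w_t$ over $G_t\cap P_t$, or over $P_t$ if that intersection is empty.

\smallskip
Let $t^*$ be the time at which exploration stops. The safe space then stays fixed at $\mathcal X=\mathcal X_{t^*}^-$. At each time $t\ge t^*$ the agent forms the optimistic reward
\[
U_t=\min\{R_{\max},\ \hat m_{0,t}+\beta_t\}
\]
and acts by a policy $\pi_t$ that is optimal for it. That is, the path of $\pi_t$ maximizes $\sum_{j\ge1}\gamma^jU_t(x_j)$ among the paths in $\mathcal X$ with the same starting state. The benchmark $V^*(s)$ is the largest true value of a policy whose path from $s$ stays in $\mathcal X$.

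\subsection{Safety and optimality}

For the printed rule, our first theorem is~\cite[Thm.~1]{mdb}.

\begin{theorem}\label{thm:safe}
Let Assumptions~\ref{a:noise}--\ref{a:kernel} hold. Under either rule, with probability at least $1-\delta$, every visited state $s_t$, $t\ge0$, is safe.
\end{theorem}

The argument for~\cite[Thm.~2]{mdb} uses two properties of a run.

\smallskip\noindent
\textbf{(P1)} Every target satisfies $n_t(\xi)<N_{\bar\beta}$ when it is selected.

\noindent
\textbf{(P2)} For all $t\ge t^*$ and $s\in\mathcal X$, we have $\beta_t(s)\le\bar\beta$.

\smallskip\noindent
They are asserted in the proofs of Corollary~1 and Theorem~2 of~\cite{mdb}, respectively, but the printed rule ensures neither. The state that keeps exploration running need not be an expander, and a small width $w_t$ does not force $\beta_t\le\bar\beta$. The amended rule ensures both.

\begin{theorem}\label{thm:opt}
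Let Assumptions~\ref{a:noise}--\ref{a:kernel} hold and let $\bar\beta>L\lambda$. Under the amended rule, exploration stops after $t^*\le D|\mathcal S|N_{\bar\beta}$ transitions. On $\mathcal E$, and hence with probability at least $1-\delta$,
\begin{equation}\label{eq:opt}
V^{\pi_t}(s_t)\ge V^*(s_t)-\frac{2\gamma\bar\beta}{1-\gamma}\qquad\text{for all }t\ge t^*.
\end{equation}
Under the printed rule, the bound on $t^*$ holds for every run with (P1), and~\eqref{eq:opt} holds for every run in $\mathcal E$ with (P2).
\end{theorem}

The loss in~\eqref{eq:opt} is $\gamma$ times the loss $2\bar\beta/(1-\gamma)$ stated in~\cite{mdb}. Both theorems are proved on $\mathcal E$, so they hold jointly with probability at least $1-\delta$.

\begin{remark}
For the box kernel ($\chi_K=1$) used in the experiments of~\cite{mdb}, equality holds in~\eqref{eq:b}. With the least $N_{\bar\beta}$, the set $P_t$ then consists of the states of $\mathcal X_t^-$ with $2\beta_t>2\bar\beta$. In this case the amendment applies the printed threshold to the intervals before they are intersected, and skips targets that already meet it.
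\end{remark}

\section{Evaluation of the printed rule}

Two examples show that an amendment is necessary. They play no part in the proofs of our theorems. Both use the box kernel, $h=0$, $\sigma=1$, $\delta=0.05$, $\gamma=0.99$, and $R_{\max}=10$. States are integers on the real line, staying in place is always allowed, and ties may be broken arbitrarily.

\subsection{Exploration need not stop}

Let $\mathcal S=\{0,1,2\}$, with moves between neighbours, $S_0=\{0,1\}$, and $s_0=1$. Take $g\equiv1$, $r(s)=s$, $L=1$, $\lambda=0.1$, $\bar\beta=0.2$, and zero noise.

All safety measurements equal $1$, so $l_t<1<u_t$ everywhere. Every update therefore gives $\mathcal X_t^-=\{0,1\}$, $\mathcal X_t^+=\mathcal S$, and $G_t=\{1\}$. The agent targets state $1$ in every round and never measures state $0$. Thus $w_t(0)=\infty$ for all $t$, and exploration never stops, although $D=1$.

This example also shows why $V^*$ must be restricted to the certified space. State $2$ is safe, but no choice of targets certifies it. Being denied it costs $99$ from state $1$, whereas $2\bar\beta/(1-\gamma)=40$.

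\subsection{Exploration can stop too early}

Let $\mathcal S=S_0=\{0,\dots,999\}$, with moves in both directions between the hub $s_0=0$ and each of the other states, the leaves. Take $g\equiv0$, $r(0)=7$, $r=0$ on the leaves, $L=10$, $\lambda=0.01$, and $\bar\beta=3.4$. Reward measurements at leaves carry independent uniform $\pm1$ noise, and all other noise is zero. Here $B=40000$, and a state measured $n$ times has radius $b(n)$, where
\[
6.7<b(1)<6.8=2\bar\beta,\qquad b(998)<0.3 .
\]

Throughout, $\mathcal X_t^-=\mathcal S$, $G_t=\emptyset$, and $l_t=0$. A state has infinite width until it is measured, and width at most $b(1)$ afterwards. The agent therefore visits each leaf exactly once and stops at the last one, having measured the hub at least $998$ times.

With probability $1-2^{-999}$, some leaf has returned the reward measurement $+1$. Such leaves have $U_{t^*}=1+b(1)>7.7$, while all other states have $U_{t^*}<7.3$. From the hub, $\pi_{t^*}$ thus moves to such a leaf and stays there. It visits the hub at most once, so $V^{\pi_{t^*}}(s_{t^*})\le7\gamma$. Since $V^*(s_{t^*})=7\gamma/(1-\gamma)$, the loss is at least
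\[
\frac{7\gamma^2}{1-\gamma}=686.07>680=\frac{2\bar\beta}{1-\gamma}.
\]

\section{Conclusion}

The analysis of \textsc{CoLSafe-MDP} needs one probabilistic computation. After it, safety is one use of the Lipschitz condition, termination is a count, and near-optimality is a comparison of two paths. The safety theorem of~\cite{mdb} holds as printed, while the near-optimality theorem requires a change to the exploration rule. We have not tested how this change affects the experiments reported there.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:conf}}

\begin{proof}
Let $T\le\infty$ be the first time at which~\eqref{eq:conf} fails for some pair $(s,i)$, and fix a finite horizon $H$. For each pair $(s,i)$, put $k_\tau=K_\lambda(s,s_\tau)\mathbf 1\{T\ge\tau\}$ and
\[
Z=\frac1\sigma\sum_{\tau=1}^Hk_\tau\omega_{i,\tau},\qquad v=\sum_{\tau=1}^Hk_\tau^2 .
\]
The weight $k_\tau$ is $\mathcal F_{\tau-1}$-measurable and takes finitely many values. By Assumption~\ref{a:noise}, the factor $\exp(\eta k_\tau\omega_{i,\tau}/\sigma-\eta^2k_\tau^2/2)$ has mean at most $1$ given $\mathcal F_{\tau-1}$. Removing these factors from last to first by the tower property gives
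\[
\mathbb E\,e^{\eta Z-\eta^2v/2}\le1\qquad\text{for every }\eta\in\mathbb R .
\]
Integrating against the standard normal density and using Tonelli's theorem, we get $\mathbb E\,W_{s,i}\le1$, where
\[
W_{s,i}:=\int_{\mathbb R}e^{\eta Z-\eta^2(1+v)/2}\frac{d\eta}{\sqrt{2\pi}}
=\frac{e^{Z^2/(2(1+v))}}{\sqrt{1+v}} .
\]

Suppose that $T\le H$, and let $(s,i)$ be a pair that fails at time $T$. Then $\kappa_T(s)>0$ and $v=\nu_T(s)$. Whenever $k_\tau>0$, Assumptions~\ref{a:lip} and~\ref{a:kernel} give $|m_i(s_\tau)-m_i(s)|\le L\lambda$. Hence
\[
L\lambda+\frac{\sigma\varepsilon(v)}{\kappa_T(s)}
<|\hat m_{i,T}(s)-m_i(s)|
\le L\lambda+\frac{\sigma|Z|}{\kappa_T(s)} .
\]
So $|Z|>\varepsilon(v)$, which is equivalent to $W_{s,i}>B$. It follows that
\[
B\,\mathbb P(T\le H)\le\sum_{s,i}\mathbb E\,W_{s,i}\le2|\mathcal S|=B\delta .
\]
Letting $H\to\infty$ yields $\mathbb P(\mathcal E^c)=\mathbb P(T<\infty)\le\delta$.
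\end{proof}

\subsection{Proof of Theorem~\ref{thm:safe}}

\begin{proof}
On $\mathcal E$, each $l_t$ is a maximum of lower bounds on $g$, by Assumption~\ref{a:seed} and~\eqref{eq:conf}. Thus $l_t\le g$ on all of $\mathcal S$. A visited state $s$ lies in $S_0$, where it is safe, or in some $S_t^-$. In the latter case, the state $s'$ provided by~\eqref{eq:cert} gives
\[
g(s)\ge g(s')-L\|s-s'\|\ge l_t(s')-L\|s-s'\|\ge h .
\]
By Lemma~\ref{lem:conf}, $\mathcal E$ has probability at least $1-\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
The amended rule has (P1) by definition. It has (P2) by~\eqref{eq:N}, since it stops only when $n_t\ge N_{\bar\beta}$ on $\mathcal X$, and counts never decrease. It therefore suffices to argue from these two properties.

Each round raises the count of its target. Under (P1), no state is targeted more than $N_{\bar\beta}$ times. There are thus at most $|\mathcal S|N_{\bar\beta}$ rounds, and $t^*\le D|\mathcal S|N_{\bar\beta}$.

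Now fix $t\ge t^*$. On $\mathcal E$, property (P2) and $r\le R_{\max}$ give $r\le U_t\le r+2\bar\beta$ on $\mathcal X$. Let $(x_j)$ be the path of $\pi_t$ from $s_t$, and let $(y_j)$ be any path in $\mathcal X$ from $s_t$. By the choice of $\pi_t$,
\begin{align*}
\sum_{j\ge1}\gamma^jr(y_j)&\le\sum_{j\ge1}\gamma^jU_t(y_j)\le\sum_{j\ge1}\gamma^jU_t(x_j)\\
&\le\sum_{j\ge1}\gamma^jr(x_j)+\frac{2\gamma\bar\beta}{1-\gamma}.
\end{align*}
Adding $r(s_t)$ to both ends and maximizing over $(y_j)$ proves~\eqref{eq:opt}.
\end{proof}

\end{document}
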